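# Where the Probability Flow Stops: A Short Proof for Minimum-Norm Shallow Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model may return a training sample or produce a new point. Zeno et al. (2025) described the possible outcomes for minimum-norm shallow ReLU denoisers on orthogonal data: the probability flow ends at a sum of training points, or on the boundary of the hyperbox spanned by these sums. We give a short proof of their theorem. With the noise radius as the time variable, each coordinate either follows a straight line to an end of its interval, or moves too slowly to get there. The argument covers the exact score as well as the Taylor approximation in the original statement, and it gives the sharp threshold for reaching a vertex. It also identifies one case in which the endpoint is interior, so that the original statement needs a correction.

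## 1. Introduction

The probability flow ODE turns a family of denoisers into a deterministic sampler (Song et al., 2021b). Whether this sampler memorizes is a question about the endpoints of its trajectories. Zeno et al. (2025) studied the question for shallow ReLU denoisers of minimal weight norm. For orthogonal training data, they showed that the flow at a fixed noise level tends to a vertex of a hyperbox. Their main result, Theorem 4.4, says that the flow with a decreasing noise level can stop before reaching a vertex.

Their proof, the only one we know of, treats each coordinate separately. It passes to logarithmic time, proves a solution formula for affine ODEs, and applies it on each of the three linear pieces of an approximate score. The middle piece requires a second change of time. Both changes are then undone, and the resulting exponential is inverted to obtain a threshold.

We keep the separation into coordinates and replace the calculation by one inequality. As the noise radius decreases, the ends of the middle piece move outward at speed one, while a coordinate inside that piece moves at speed less than one. The coordinate therefore never catches up with them.

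**Our Contributions.**

- **A simpler proof.** The complete proof of the main theorem consists of the chain rule (5), Proposition 4.1, and the short deduction in Appendix B.3. The only explicit solutions it uses are straight lines. We also give short proofs of the two accompanying score-flow theorems and of the probability-flow theorem for obtuse data.
- **A sharper statement.** We show that the Taylor approximation is unnecessary, find the sharp threshold, and determine when the endpoint is on the boundary. For the exact score, the endpoint is simply the denoised initialization.

## 2. Setup and Review of Previous Results

The training set consists of $x_0=0$ and nonzero, pairwise orthogonal points $x_1,\dots,x_m\in\mathbb R^d$. A nonzero $x_0$ is handled by translation. Put $\ell_i=\|x_i\|$ and $u_i=x_i/\ell_i$, and write

$$y=\sum_{i=1}^m z_iu_i+w,\qquad z_i=u_i^\top y,\qquad w\perp u_1,\dots,u_m .$$

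The *hyperbox* is
$$H=\{y:\ w=0,\ 0\le z_i\le\ell_i\text{ for all }i\}.$$
Its vertices are the sums of subsets of the training set.

Following Zeno et al. (2025), we work in the low-noise regime and study the denoiser

$$h_\rho(y)=\sum_{i=1}^m\frac{\ell_i}{\ell_i-2\rho}\Big([u_i^\top y-\rho]_+-[u_i^\top y-\ell_i+\rho]_+\Big)u_i . \tag{1}$$

We allow every radius $0<\rho<\frac12\min_i\ell_i$, which is the whole range in which the closed balls of radius $\rho$ around the training points are disjoint. The function $h_\rho$ has minimal weight norm among shallow ReLU networks that send each ball to its center (Zeno et al., 2023; 2025). This fact motivates (1), but no proof below uses it.

The *exact score* at noise level $\sigma$ is $s(y)=(h_\rho(y)-y)/\sigma^2$, where $\rho=\alpha\sigma$ for a fixed $\alpha>0$. Substituting (1) gives

$$\sigma^2s(y)=\sum_{i=1}^m\phi_i(z_i)u_i-w, \tag{2}$$

where, dropping the index $i$,

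$$\phi(z)=\begin{cases}-z,& z<\rho,\\ \rho\,(2z-\ell)/L,&\rho<z<\ell-\rho,\\ \ell-z,& z>\ell-\rho,\end{cases} \tag{3}$$

and $L=\ell-2\rho$. The *Taylor score*, for which the original theorem is stated, is given by the same formulas with $L=\ell$. Our proof treats the two together, since both satisfy $L\ge\ell-2\rho$.

## 3. The Probability Flow and the Score Flow

With the schedule $\sigma_t=\sqrt t$ and $\rho_t=\alpha\sqrt t$, the *probability flow* is

$$\frac{dy_t}{dt}=-\frac12\,s(y_t,t). \tag{4}$$

It starts at $y_T$ and runs down to $t=0$. We use $\rho$ as the time variable, decreasing from $R=\rho_T$ to $0$, and write a prime for $d/d\rho$. Since $d\rho/dt=\rho/(2t)$, the chain rule gives $y'=-\sigma^2s/\rho$, that is,

$$w'=\frac w\rho,\qquad z'=\begin{cases}z/\rho,& z<\rho,\\ (\ell-2z)/L,&\rho<z<\ell-\rho,\\ (z-\ell)/\rho,& z>\ell-\rho.\end{cases} \tag{5}$$

The exact score is Lipschitz in $y$, so its flow has unique solutions. The Taylor score is undefined at the break points $z=\rho$ and $z=\ell-\rho$. For it, we call any continuous curve a solution if each coordinate obeys (5) whenever it is off the break points. Our results thus hold however the score is defined there.

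The *score flow* is $dy_t/dt=s(y_t)$, with the exact score and a fixed noise level. It starts at $y_0$ and runs forward. In the time $r=t/\sigma^2$ it reads

$$\frac{dw}{dr}=-w,\qquad \frac{dz}{dr}=\phi(z). \tag{6}$$

Because $\phi(\ell-z)=-\phi(z)$, the reflection $z_i\mapsto\ell_i-z_i$ preserves both flows. It also preserves distances, $H$, and the set of vertices. We may therefore assume that every coordinate starts at or below its midpoint $\ell_i/2$.

## 4. The Flows of Minimum-Norm Denoisers

All the analysis needed for the main theorem is in the following scalar statement.

**Proposition 4.1.** *Let $0<R<\ell/2$ and $a<\ell/2$. The equation for $z$ in (5) has a solution on $(0,R]$ with $z(R)=a$, and it is unique if $a\neq R$. Every such solution has a limit $z(0)\in[0,\ell/2)$. If $a<R$ then $z(0)=0$, and if $a>R$ then $z(0)>0$.*

*Proof.* The equation is smooth on each piece, so a solution that stays inside one piece is unique.

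If $a<R$, the line $z=a\rho/R$ solves (5), stays in the piece $z<\rho$, and ends at $0$.

Let $a>R$. As long as $\rho<z<\ell/2$, we have $0<\ell-2z<L$. Hence $0<z'<1$, which gives

$$\rho+(a-R)\ \le\ z(\rho)\ \le\ a. \tag{7}$$

These bounds keep $z$ a fixed distance from both $\rho$ and $\ell/2$. The solution therefore continues, and satisfies (7), on all of $(0,R]$. It is monotone, so it has a limit, which lies in $[a-R,a]$.

If $a=R$, a solution cannot enter the piece $z<\rho$, because $z/\rho$ is constant there. So either it is the solution $z\equiv\rho$, or it enters $\rho<z<\ell/2$ and the previous case applies from then on. ∎

### 4.1. Flow Properties on Orthogonal Datasets

The next three theorems are numbered as their counterparts in Zeno et al. (2025), and are proved in Appendix B. The first two concern the score flow and are not needed for the third. A stationary point is called *stable* if all eigenvalues of the Jacobian of the score at that point have negative real part.

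**Theorem 4.2.** *The stable stationary points of the score flow are exactly the vertices of $H$.*

At low noise, the score flow lingers near the projection of its initialization onto $H$ before moving on to a vertex.

**Theorem 4.3.** *Start the score flow at $y_0$, with $u_i^\top y_0\ne\ell_i/2$ for all $i$. Let $p$ be the point of $H$ closest to $y_0$.*

- *The flow converges to the vertex closest to $y_0$.*
- *Suppose $p$ is not a vertex, and let $\epsilon>0$. For all sufficiently small $\rho$ there are times $T_0(\epsilon,\rho)<T_1(\rho)$ such that, for $t\in[T_0,T_1]$, the point $y_t$ is not stationary and $\|y_t-p\|\le\epsilon$. In particular, if $p\in\partial H$, then $y_t$ is within $\epsilon$ of $\partial H$ at these times.*

We now turn to the main theorem. Define the *depths* of the initialization $y_T$, and a threshold, by

$$\delta_i=\min\{u_i^\top y_T,\ \ell_i-u_i^\top y_T\},\qquad \tau=\Big(\frac{\max_i[\delta_i]_+}{\alpha}\Big)^2 .$$

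**Theorem 4.4.** *Start the probability flow, with either the Taylor score or the exact score, at $y_T$, with $u_i^\top y_T\neq\ell_i/2$ for all $i$. Then $y_t$ converges as $t\to0$ to a point $y_0\in H$, and the following hold.*

- **(a)** *If the point of $H$ closest to $y_T$ is a vertex, then $y_0$ is that vertex.*
- **(b)** *Otherwise, $y_0$ is the vertex closest to $y_T$ when $T>\tau$, and $y_0$ is not a vertex when $T<\tau$.*
- **(c)** *If $d>m$ or $\min_i\delta_i<\rho_T$, then $y_0$ is on the boundary of $H$. If $d=m$ and $\min_i\delta_i>\rho_T$, then $y_0$ is in the interior of $H$.*

The original theorem concerns the Taylor score. It asserts (a), together with a threshold above which $y_0$ is the closest vertex and below which $y_0$ is on the boundary. Theorem 4.4 gives all of this whenever $d>m$ or $\min_i\delta_i<\rho_T$, and hence for every initialization outside the interior of $H$.

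When $d=m$ and $\min_i\delta_i>\rho_T$, part (c) shows that the original boundary claim is false; Section 5 gives an example. In the only remaining case, $d=m$ and $\min_i\delta_i=\rho_T$, the Taylor score is undefined at $y_T$. If the boundary is taken relative to the span of the data, then (c) holds in every dimension as it does for $d=m$.

For the exact score, the whole trajectory has a simple form.

**Proposition 4.5.** *With the exact score and any initialization $y_T$,*

$$y_t=h_{\rho_T}(y_T)+\sqrt{t/T}\,\big(y_T-h_{\rho_T}(y_T)\big).$$

*In particular, $y_0=h_{\rho_T}(y_T)$.*

Thus the low-noise flow produces the same sample as a single application of its first denoiser. Appendix A extends our argument to obtuse data.

## 5. Examples

### 5.1. The Three Outcomes

Take $d=m=2$, $x_1=(1,0)$, $x_2=(0,1)$ and $y_T=(0.1,0.2)$. For either score, Theorem 4.4 gives the following endpoints.

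| Initial radius | Endpoint |
|---|---|
| $0.2<\rho_T<0.5$ | the vertex $(0,0)$ |
| $0.1<\rho_T<0.2$ | a boundary point that is not a vertex |
| $0<\rho_T<0.1$ | an interior point |

In the last row, neither alternative of the original statement holds, however small the noise is.

### 5.2. The Two Thresholds

In our notation, and with an absolute value supplied inside the logarithm, the threshold in the original proof is

$$\max_{i:\ \delta_i>\rho_T}\Big(\frac{\ell_i}{2\alpha}\log\frac{\ell_i}{\ell_i-2\delta_i}\Big)^2 .$$

Since $-\log(1-x)>x$ on $(0,1)$, each term exceeds $(\delta_i/\alpha)^2$, which exceeds $T$. So whenever this maximum is over a nonempty set, $T$ lies below it. This agrees with Proposition 4.1: a coordinate that starts in the middle piece never reaches an end of its interval. A larger $T$ leads to a vertex because the outer pieces are then wide enough to contain the initial coordinates.

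## 6. Related Work

**Minimum-Norm Denoisers.** The form (1) comes from Zeno et al. (2023). The hyperbox picture, the original versions of Theorems 4.2–4.4 and A.1, and the separation into coordinates are due to Zeno et al. (2025). They also obtain the solution on the outer pieces, in a different time variable. We use none of their lemmas.

**Trajectories of Sampling ODEs.** Taking the noise level as the time variable is standard (Song et al., 2021a; Karras et al., 2022), and confining a solution by a differential inequality is a classical ODE technique. For posterior-mean denoisers, Wan et al. (2025) prove convergence through attracting and absorbing sets, and Baptista et al. (2025) analyze memorization through Voronoi cells. Proposition 4.1 is an elementary confinement argument of this kind, applied to the moving break points of a ReLU network.

**Straight Trajectories.** Permenter and Yuan (2024) model denoising as projection, and use the fact that the gradient of the distance to a set is constant along the segment from a point to its projection. The invariance behind Proposition 4.5 is analogous, and has the form of the classical resolvent identity (Crandall and Liggett, 1971). In the terminology of Song et al. (2023), the proposition says that $h_\rho$ is the consistency function of its own flow.

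## 7. Discussion

**Conclusions.** For orthogonal data, the outcome of low-noise sampling can be read from the initialization. A coordinate of depth less than $\rho_T$ reaches the nearer end of its interval, and a coordinate of depth greater than $\rho_T$ does not. The second fact needs only the bound $0<z'<1$, which is why the exact and Taylor scores have the same threshold.

**Limitations.** Like the original theorem, our results concern the particular denoiser (1) in the low-noise regime. They do not describe the high-noise phase of sampling or deep networks. We do not revisit the supplementary results of Zeno et al. (2025) on the score flow for obtuse and equilateral datasets.

## A. Obtuse-Angle Datasets

In this appendix we replace orthogonality by $u_i^\top u_j\le0$ for $i\ne j$, and keep the denoiser (1). Fix $i$, and write $y=zu_i+w$ with $w\perp u_i$. On the region

$$C_\rho=\{y:\ \rho<u_i^\top y<\ell_i-\rho,\quad u_j^\top y<\rho\ \text{ for all } j\ne i\}$$

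only the $i$th term of (1) is nonzero, so $\sigma^2s(y)=\phi_i(z)u_i-w$. The Taylor score is again obtained by taking $L=\ell_i$. In both cases, the probability flow inside $C_\rho$ is (5).

**Theorem A.1.** *If $y_T\in C_{\rho_T}$, then for either score the probability flow stays in $C_{\rho_t}$ and converges to a point of the open segment between $x_0$ and $x_i$.*

*Proof.* Let $a=u_i^\top y_T$, and let $z$ solve (5) with $z(R)=a$. We use (7) if $a<\ell_i/2$, its reflection if $a>\ell_i/2$, and the constant solution if $a=\ell_i/2$. In each case $\rho<z<\ell_i-\rho$, the limit $z(0)$ lies in $(0,\ell_i)$, and

$$z\ \ge\ a-(R-\rho)\ \ge\ a\rho/R,$$

where the last step uses $a>R$. The curve

$$y=\frac\rho R\,y_T+\Big(z-\frac{a\rho}R\Big)u_i$$

solves (5). For $j\neq i$ it satisfies $u_j^\top y\le(\rho/R)\,u_j^\top y_T<\rho$. It therefore stays in $C_\rho$ and is the probability flow. Its limit is $z(0)u_i$. ∎

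Under the same initial condition, Theorem B.3 of Zeno et al. (2025) gives a point of this segment below a threshold, and an end of the segment otherwise. Theorem A.1 shows that the first alternative always holds.

## B. Proofs of Results in Section 4

### B.1. Proof of Theorem 4.2

By (6), a point is stationary exactly when $w=0$ and each $z_i$ is a zero of $\phi_i$. The zeros of $\phi$ are $0$, $\ell/2$ and $\ell$, with slopes $-1$, $2\rho/(\ell-2\rho)>0$ and $-1$. The Jacobian of (6) is diagonal, with these slopes in the directions $u_i$ and $-1$ in the remaining directions. A stationary point is thus stable exactly when $z_i\in\{0,\ell_i\}$ for all $i$. ∎

### B.2. Proof of Theorem 4.3

Reflect so that every coordinate starts below its midpoint. The closest vertex is then the origin. Since $\phi>0$ on $(-\infty,0)$ and $\phi<0$ on $(0,\ell/2)$, each coordinate tends monotonically to $0$. Also $w\to0$, which proves the first claim.

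The point $p$ is obtained from $y_0$ by setting $w$ and the negative coordinates to zero. These components decay as $e^{-r}$. The other coordinates stay in $[0,\ell_i/2)$, where $|\phi_i|\le\rho$. With $D=\|y_0-p\|$ and $r=t/\sigma^2$, it follows that

$$\|y_t-p\|\le De^{-r}+\sqrt m\,\rho\,r .$$

Take $T_0=\sigma^2\log(1+2D/\epsilon)$ and $T_1=\sigma^2/\sqrt\rho$. For small $\rho$ we have $T_0<T_1$ and $\sqrt{m\rho}\le\epsilon/2$, so both terms are at most $\epsilon/2$ on $[T_0,T_1]$.

Finally, $y_0$ is not a vertex and has no midpoint coordinate, so it is not stationary. By uniqueness of solutions, no $y_t$ is stationary. ∎

### B.3. Proof of Theorem 4.4

Reflect so that $z_i(R)=\delta_i<\ell_i/2$ for all $i$. The vertex closest to $y_T$ is then the origin, and the point of $H$ closest to $y_T$ has coordinates $[\delta_i]_+$.

By (5), $w(\rho)=(\rho/R)\,w(R)\to0$. By Proposition 4.1, each $z_i$ has a limit in $[0,\ell_i/2)$, which is zero if $\delta_i<R$ and positive if $\delta_i>R$. So $y_0$ exists and lies in $H$.

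Recall that $R=\alpha\sqrt T$. If $T>\tau$, then every $\delta_i<R$, and $y_0$ is the origin. If $T<\tau$, then some $\delta_i>R$, and $y_0$ is not a vertex. This proves (b). It also proves (a), where all $\delta_i\le0$ and so $\tau=0<T$.

A point of $H$ is interior exactly when $d=m$ and $0<z_i<\ell_i$ for all $i$, which gives (c). ∎

### B.4. Proof of Proposition 4.5

Put $q=h_R(y_T)$. The exact flow is $y'=(y-h_\rho(y))/\rho$, and the line $y=q+(\rho/R)(y_T-q)$ satisfies $y'=(y-q)/\rho$. By uniqueness, it suffices to show that $h_\rho(y)=q$ along this line.

Fix a coordinate $i$, and let $a=u_i^\top y_T$ and $b=u_i^\top q$. If $a\le R$, then $b=0$ and $z_i=a\rho/R\le\rho$, so $u_i^\top h_\rho(y)=0=b$. The case $a\ge\ell_i-R$ follows by reflection.

Otherwise $0<b<\ell_i$, and (1) shows that $u_i^\top h_\rho(y)=b$ exactly when

$$z_i=b+\rho\,(1-2b/\ell_i).$$

The right-hand side is affine in $\rho$, equals $b$ at $\rho=0$, and equals $a$ at $\rho=R$. It is therefore the $i$th coordinate of the line. ∎
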